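# LANGEVIN MONTE CARLO WITHOUT A LOWER CURVATURE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent needs only an upper bound on the Hessian, a condition known as upper smoothness. The same was recently shown for mean-field Stein Variational Gradient Descent. We prove that upper smoothness also suffices for unmodified Langevin Monte Carlo (LMC), with no lower Hessian bound and no modulus of continuity for the gradient. This covers every finite Gaussian mixture and every Gaussian convolution.

Let the potential be $\beta$-upper smooth on $\mathbb R^d$, and let the initial Rényi divergence be $O(1)$. Then the average relative Fisher information of $T$ iterates is $\tilde O(\beta d\,T^{-1/3})$. If the target also satisfies a Poincaré inequality with constant $\kappa/\beta$, then Hellinger distance $\varepsilon$ is reached in $\tilde O(\kappa d/\varepsilon^{4/3}+(\kappa d)^{3/2}/\varepsilon)$ iterations. Both results extend to any finite initial Rényi divergence.

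We also prove lower bounds for LMC with an arbitrary constant stepsize, when $d$ and $\kappa$ exceed absolute constants. Up to logarithms, the first rate is tight for $T\ge d^3$, and the second is tight for $\varepsilon\le(\kappa d)^{-3/2}$.

## 1 INTRODUCTION

Sampling from a density proportional to $e^{-V}$ can be viewed as minimizing the Kullback-Leibler (KL) divergence over probability measures. The two theories nevertheless rest on different assumptions. The descent lemma of optimization uses only $\nabla^2V\preceq\beta I$, whereas the standard analysis of Langevin Monte Carlo (LMC) also uses $\nabla^2V\succeq-\beta I$.

This difference excludes basic examples. Anonymous (2027) observed that finite Gaussian mixtures always satisfy the upper bound but can violate every lower bound. The upper bound also holds for any distribution corrupted by Gaussian noise, which is the kind of target on which score-based generative methods run Langevin steps.

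Anonymous (2027) proved that the upper bound suffices for mean-field Stein Variational Gradient Descent (SVGD). That theorem concerns infinitely many particles and the Kernelized Stein Discrepancy (KSD). Their results for the implementable algorithm require both Hessian bounds. This suggests a first question.

*Q1: Does LMC reach approximate stationarity under upper smoothness, without any isoperimetric assumption, and at what rate?*

The difficulty is that an upper smooth potential can have sharp concave ridges. When a Langevin step crosses one, the gradient can change by as much as its own size, however small the stepsize is. Even a sharp bound on the mean squared change leads only to an $\varepsilon^{-4}$ iteration count for Hellinger accuracy $\varepsilon$. Hence we also ask a second question.

*Q2: Under upper smoothness and a Poincaré inequality, how many iterations does LMC need to produce an accurate sample?*

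### 1.1 Our Contributions

The following summary assumes $\beta$-upper smoothness and an initial Rényi divergence of order one. The upper bounds in Section 3 allow any finite value.

1. For *Q1*, Theorem 1 bounds the average relative Fisher information by $\tilde O(\beta d\,T^{-1/3})$. This quantity controls the squared KSD of every bounded kernel.
2. For *Q2*, Theorem 2 gives Hellinger accuracy $\varepsilon$ after $\tilde O(\kappa d/\varepsilon^{4/3}+(\kappa d)^{3/2}/\varepsilon)$ iterations, where $\kappa/\beta$ bounds the Poincaré constant.
3. Theorem 3 gives lower bounds for every constant stepsize, once $d$ and $\kappa$ exceed absolute constants. Up to logarithms, they match Theorem 1 for $T\ge d^3$ and Theorem 2 for $\varepsilon\le(\kappa d)^{-3/2}$.

We do not show that the term $(\kappa d)^{3/2}/\varepsilon$ is necessary. The lower bounds concern LMC, not all sampling algorithms.

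### 1.2 Related Work

**Upper smoothness.** Our starting point is Anonymous (2027). We use two of their observations: a gradient step has a Lipschitz inverse (their Lemma 8), and an integrable upper smooth potential is bounded below (their Lemma 11). Our Lemma 1 builds on the idea behind their gradient concentration bound (their Lemma 9). Altschuler & Chewi (2026) studied other consequences of curvature upper bounds.

**LMC for smooth potentials.** Under a two-sided Hessian bound, Vempala & Wibisono (2019) proved convergence under a log-Sobolev inequality. Balasubramanian et al. (2022) introduced the Fisher information criterion and obtained $O(\beta\sqrt{d/T})$ from a bounded initial KL divergence. Theorem 3 shows that this rate fails under upper smoothness.

Under a Poincaré inequality and an initial divergence of $\tilde O(d)$, Chewi et al. (2022) reach Rényi divergence $\varepsilon^2$ in $\tilde O(\kappa^2d^3/\varepsilon^2)$ iterations. From such a start, Theorem 2 gives $\tilde O(\kappa d^2/\varepsilon^{4/3}+\kappa^{3/2}d^{5/2}/\varepsilon)$, under a weaker assumption but in the weaker Hellinger metric.

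**LMC for nonsmooth potentials.** Earlier results assume Hölder gradients (Erdogdu & Hosseinzadeh, 2021; Chewi et al., 2022) or convexity (Durmus et al., 2019; Lehec, 2023). Upper smoothness implies neither. Bencheikh & Jourdain (2022) treat Euler schemes with bounded measurable drift on a fixed time interval, without tracking the dimension. We know of no previous guarantee for LMC under upper smoothness alone.

**Other samplers.** Proximal methods are faster under two-sided smoothness (Chewi & Wibisono, 2026; Guo et al., 2026). Metropolis chains avoid discretization bias by evaluating $V$ itself (Andrieu et al., 2024). Our subject is the unadjusted algorithm, which uses only $\nabla V$.

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The constants $c,C>0$, and those hidden in $\lesssim$, are absolute. The symbol $z$ denotes an independent standard Gaussian vector, and $S_sf(x)\triangleq\mathbb Ef(x+\sqrt{2s}\,z)$ is the heat semigroup.

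**Objective.** The target $\mathsf Q$ has density $q=e^{-V}/Z$ on $\mathbb R^d$, where $Z<\infty$.

**Definition 1** (Upper smoothness). $V$ is $\beta$-upper smooth if $\beta|x|^2/2-V(x)$ is convex.

Such a function is differentiable almost everywhere. At each point $x$ of differentiability,
$$V(y)\le V(x)+\nabla V(x)\cdot(y-x)+\tfrac\beta2|y-x|^2\qquad\text{for all }y.\tag{1}$$
Exponentiating and integrating over $y$ gives $V(x)\ge|\nabla V(x)|^2/(2\beta)+\text{const}$. Thus $V$ is bounded below and $\nabla V$ grows at most linearly.

**Definition 2** (Discrepancies). For $\mathsf P$ with density $p$, let
$$\mathsf{FI}(\mathsf P\|\mathsf Q)\triangleq\int p\,\Big|\nabla\log\frac pq\Big|^2,\qquad \mathsf H^2(\mathsf P,\mathsf Q)\triangleq\int(\sqrt p-\sqrt q)^2,\qquad \mathsf R(\mathsf P\|\mathsf Q)\triangleq\log\int\frac{p^2}q .$$

We use the standard inequalities $\mathsf{KL}\le\mathsf R$, $\mathsf H^2\le\chi^2=e^{\mathsf R}-1$, and $\mathsf H^2\le\int|p-q|\le2\mathsf H$. By Cauchy-Schwarz, every event $B$ satisfies
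$$\mathsf P(B)^2\le e^{\mathsf R(\mathsf P\|\mathsf Q)}\,\mathsf Q(B).\tag{2}$$

## 3 LANGEVIN MONTE CARLO

> **Algorithm 1** Langevin Monte Carlo
>
> **Input:** $x_0\sim\mathsf P_0$ and a stepsize $\eta>0$.
>
> **For** $t=0,1,\dots$: set $x_{t+1}=x_t-\eta\nabla V(x_t)+\sqrt{2\eta}\,z_t$.

Let $\mathsf P_t$ denote the law of $x_t$.

### 3.1 Convergence without Isoperimetry

**Assumption 1.**

1. *$V$ is $\beta$-upper smooth.*
2. *$R\triangleq\mathsf R(\mathsf P_0\|\mathsf Q)<\infty$.*

**Discussion of Assumption 1.** Every $\mathsf P_t$ has a density, so the iteration is almost surely well defined. The second condition is stronger than the finite KL divergence used for mean-field SVGD. However, an explicit Gaussian initialization always satisfies it (Appendix A).

**Theorem 1** (Simplified version of Theorem 4). *Under Assumption 1, let $T\ge1+R$ and*
$$D=C(d+R+\log T),\qquad \eta=\frac c{\beta D}\Big(\frac{1+R}T\Big)^{2/3}.$$
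*Then*
$$\frac1T\sum_{t=1}^T\mathsf{FI}(\mathsf P_t\|\mathsf Q)\lesssim\beta D\Big(\frac{1+R}T\Big)^{1/3}.$$

*Remark 1.* For a kernel satisfying Assumption 1.3 of Anonymous (2027), integration by parts gives $\mathsf{KSD}^2\le K_0^2\,\mathsf{FI}$, where $K_0^2=\sup_xK(x,x)$. Hence one LMC chain, stopped at a uniformly random iteration, has a law with small KSD for all such kernels simultaneously.

### 3.2 Convergence under a Poincaré Inequality

**Assumption 2.** *For some $\kappa\ge1$, every bounded Lipschitz $f$ satisfies $\operatorname{Var}_{\mathsf Q}f\le\frac\kappa\beta\,\mathbb E_{\mathsf Q}|\nabla f|^2$.*

**Theorem 2** (Simplified version of Theorem 5). *Under Assumptions 1 and 2, let $0<\varepsilon\le1/2$ and*
$$D=C\Big(d+R+\log\frac\kappa\varepsilon\Big),\qquad\eta=\frac c{\beta D}\min\Big\{\varepsilon^{4/3},\frac\varepsilon{\sqrt{\kappa D}}\Big\}.$$
*Then $\mathsf H(\mathsf P_T,\mathsf Q)\le\varepsilon$ for all $T\in[T_0,2T_0]$, where*
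$$T_0\lesssim\Big(\frac{\kappa D}{\varepsilon^{4/3}}+\frac{(\kappa D)^{3/2}}\varepsilon\Big)\Big(R+\log\frac{\kappa D}\varepsilon\Big).$$

### 3.3 Lower Bounds

**Theorem 3.** *Let $d\ge C$ and $\beta,\eta>0$.*

1. *For every $T\ge1$, there is a pair $(V,\mathsf P_0)$ satisfying Assumption 1 with $R=1$ such that*
$$\frac1T\sum_{t=1}^T\mathsf{FI}(\mathsf P_t\|\mathsf Q)\gtrsim\beta\min\{1,\;d\,T^{-1/3}\}.$$
2. *For every $\kappa\ge C$, there is a pair $(V,\mathsf P_0)$ satisfying Assumptions 1 and 2 with $R=1$ and the following property. If both $\mathsf P_T$ and $\mathsf P_{T+1}$ are within Hellinger distance $\varepsilon\le c$ of $\mathsf Q$, then $T\gtrsim\kappa d/\varepsilon^{4/3}$.*

*The potentials depend on $\eta$ and can be chosen infinitely differentiable.*

**Proofs.** The exponents have a common explanation. Put $h=\beta d\eta$. In the worst case,- a fraction $\sqrt h$ of the mass lies within one step of a ridge;
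- the gradient jumps there by $\sqrt{\beta d}$;
- LMC makes a relative density error of $\sqrt h$ there.

This suggests a Fisher information of $\beta d\sqrt h$ and a squared Hellinger distance of $h^{3/2}$. Appendix B develops the common tools. Appendices C, D and E prove Theorems 1, 2 and 3.

## 4 CONCLUSION

An upper curvature bound and a finite initial Rényi divergence suffice for a nonasymptotic stationarity guarantee for LMC. A Poincaré inequality then gives accurate samples. Dropping the lower curvature bound changes the rates, and the exponents $1/3$ and $4/3$ cannot be improved for constant stepsizes.

Two questions remain. Can the term $(\kappa d)^{3/2}/\varepsilon$ be reduced? Can the Rényi divergence in Theorem 1 be replaced by the KL divergence?

## A EXAMPLES SATISFYING ASSUMPTION 1

**Example 1** (Targets). Upper smoothness says that $e^{\beta|x|^2/2}q(x)$ is log-convex. Mixtures preserve log-convexity. Hence every mixture of Gaussians with covariances $\succeq I/\beta$ is $\beta$-upper smooth. This includes $\mu*\mathcal N(0,I/\beta)$ for every probability measure $\mu$.

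**Example 2** (Initialization). Let $V$ be differentiable at $y$, and take $\mathsf P_0=\mathcal N(y-\nabla V(y)/\beta,\,I/\beta)$. By (1), $q\ge q(y)(2\pi/\beta)^{d/2}p_0$. Therefore
$$R\le V(y)+\log Z-\tfrac d2\log(2\pi/\beta).$$
Under Assumption 2, $\operatorname{Cov}\mathsf Q\preceq(\kappa/\beta)I$. The Gaussian entropy bound then gives $\sup q\ge(2\pi e\kappa/\beta)^{-d/2}$, so $R\le V(y)-\inf V+\frac d2\log(e\kappa)$.

## B GENERAL TECHNICAL LEMMAS

### B.1 Lemmas for Upper Smooth Functions

We first compare $V$ with its classical Lipschitz envelope.

**Lemma 1.** *Let $V$ be $\beta$-upper smooth, $D\ge300d$ and $J=\sqrt{\beta D}$. Define*
$$\tilde V(x)\triangleq\inf_y\{V(y)+J|x-y|\},\qquad B\triangleq\{\tilde V<V\},\qquad\tilde q\propto e^{-\tilde V}.$$

1. *$\tilde V$ is $J$-Lipschitz and $\beta$-upper smooth, and $\nabla\tilde V=\nabla V$ almost everywhere outside $B$.*
2. *$\int_Be^{-\tilde V}\le e^{-D/8}Z$. Consequently, $\mathsf Q(B),\tilde{\mathsf Q}(B)\le e^{-D/8}$, $\;q\le2\tilde q$, and $\mathsf H^2(\mathsf Q,\tilde{\mathsf Q})\lesssim e^{-D/8}$.*
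3. *Under Assumption 2, the Poincaré constant of $\tilde{\mathsf Q}$ is at most $12\kappa/\beta$.*

*Proof.* Rescale so that $\beta=1$.

1. The Lipschitz bound is immediate. Since $\tilde V=\inf_w\{V(\cdot-w)+J|w|\}$, it is an infimum of upper smooth functions, and hence upper smooth. Outside $B$, the nonnegative function $V-\tilde V$ attains its minimum. So the gradients agree there whenever both exist.

2. For $x\in B$, the infimum is attained at some $y\ne x$. There $V$ is touched from below by a smooth function. An upper smooth function is differentiable at such a point, so $|\nabla V(y)|=J$.

   Put $y'=y-\nabla V(y)$. By (1), $V(y'+w)\le V(y)-J^2/2+|w|^2/2$. With $k(w)=e^{-J|w|/4}$, we obtain
$$(e^{-V}*k)(x)\ge e^{-V(y)-J|x-y|/4+J^2/4}\int e^{-|w|^2/2-J|w|/4}\,dw\ge e^{-\tilde V(x)+J^2/4-J\sqrt d/4}.$$
   The last step uses Jensen's inequality. The right side is at least $e^{-\tilde V(x)+J^2/8}$. Now integrate over $B$ and use $\int k\le(4\sqrt{2\pi ed}/J)^d\le1$.

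3. Moving from $x\in B$ toward its minimizer decreases $\tilde V$ at rate $J$. So $|\nabla\tilde V|=J$ almost everywhere on $B$. Integration by parts with $\Delta\tilde V\le d$, followed by Young's inequality, gives
$$J^2\int_Bf^2\,d\tilde{\mathsf Q}\le\int f^2|\nabla\tilde V|^2\,d\tilde{\mathsf Q}\le2d\int f^2\,d\tilde{\mathsf Q}+4\int|\nabla f|^2\,d\tilde{\mathsf Q}.$$
   Outside $B$ we have $\tilde q\le q$. Thus $\int f^2d\tilde{\mathsf Q}\le2\int f^2d\mathsf Q+8J^{-2}\int|\nabla f|^2d\tilde{\mathsf Q}$. Center $f$ under $\mathsf Q$, then apply Assumption 2 and $q\le2\tilde q$. □

**Lemma 2.** *For $\beta$-upper smooth $V$, an LMC step of size $\eta<1/\beta$ increases $\mathsf R(\cdot\|\mathsf Q)$ by at most $-d\log(1-\beta\eta)$.*

*Proof.* Let $k(x,y)$ be the transition density. The step acts on $p/\sqrt q$ through the kernel $k(x,y)\sqrt{q(x)/q(y)}$. By (1), this kernel is at most
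$$(4\pi\eta)^{-d/2}e^{-(1-\beta\eta)|x-y|^2/(4\eta)}.$$
Young's convolution inequality bounds its norm on $L^2(dx)$ by $(1-\beta\eta)^{-d/2}$. □

### B.2 One Lemma for Normalized Potentials

**Definition 3.** A potential is *normalized* if it is $1$-Lipschitz and $(1/d)$-upper smooth.

Multiplying coordinates by $J$ makes $\tilde V$ normalized and changes the stepsize to $h\triangleq\beta D\eta$. It multiplies Poincaré constants by $J^2$ and divides Fisher information by $J^2$.

For a normalized $V$, write
$$g\triangleq\nabla V,\qquad g_s\triangleq S_sg,\qquad m_s\triangleq2-\operatorname{div}g_s,\qquad\|w\|_W\triangleq\int(|w|+|\nabla w|)\,dx.$$
The matrix $I/d-\nabla g_s$ is positive semidefinite, so its Frobenius norm is at most its trace. Also, Gaussian integration by parts and Bessel's inequality give $|\nabla S_sF|\le(2s)^{-1/2}\sup|F|$ for vector-valued $F$. Hence
$$\max\{1,|\operatorname{div}g_s|,|\nabla g_s|\}\le m_s,\qquad|\nabla g_s|\le(2s)^{-1/2}.\tag{3}$$

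The next lemma takes the place of a Lipschitz gradient.

**Lemma 3.** *Let $V$ be normalized, $0<s\le1$ and $r\ge0$.*

1. *$\int|w|\,m_s\le2\|w\|_W$. For smooth $V$, this also holds at $s=0$.*
2. *$\big|\int w\,(g-g_s)\cdot g_r\big|\lesssim\sqrt s\,\|w\|_W$. In particular, $\int|w|\,|g-g_s|^2\lesssim\sqrt s\,\|w\|_W$.*
3. *If $x$ has density $p$, then $\mathbb E|g(x-sg(x)+\sqrt{2s}\,z)-g(x)|^2\lesssim\sqrt s\,\|p\|_W$.*

*Proof.* By mollification, we may assume that $V$ is smooth.

1. Integrate by parts and use $|g_s|\le1$.

2. We have $g-g_s=-\int_0^s\Delta g_t\,dt$. Integration by parts and (3) give
$$\Big|\int w\,g_r\cdot\Delta g_t\Big|\le(2t)^{-1/2}\int(|w|\,m_r+|\nabla w|).$$
   Apply item 1 and integrate in $t$. Taking $r=0$ and $r=s$ gives the last assertion.

3. Let $\Theta=S_s|g|^2-|g_s|^2$ and $x'=x-sg(x)$. Given $x$, the expectation equals $\Theta(x')+|g_s(x')-g(x)|^2$. Both $\Theta$ and $g_s$ are bounded and $O(s^{-1/2})$-Lipschitz. So replacing $x'$ by $x$ costs $O(\sqrt s)$. Moreover,
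$$\Theta=2\int_0^sS_{s-t}|\nabla g_t|^2\,dt\lesssim\int_0^st^{-1/2}S_{s-t}m_t\,dt\lesssim\sqrt s\,m_s.$$
   Items 1 and 2 finish the proof. □

### B.3 Lemmas for the Transition Operator

Let $V$ be normalized and $0<h\le c$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathsf Q)$. Define
$$L\triangleq\Delta-g\cdot\nabla,\qquad Mu(x)\triangleq S_hu(x-hg(x)),\qquad A\triangleq\frac1h\int_0^hS_s\,ds.$$
The generator $L$ is self-adjoint, and the adjoint $M^*$ advances densities relative to $\mathsf Q$ by one LMC step.

*Remark 2.* In this subsection and in Appendix D.2, we assume that $V$ is smooth, with bounded derivatives of all positive orders. Mollification achieves this and preserves normalization. As the mollifier shrinks, the potentials converge uniformly, the gradients converge almost everywhere, and each $\mathsf P_t$ converges in total variation. By Fatou's lemma, our bounds on $\mathsf R$ and $\chi^2$ therefore hold for all normalized potentials.

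We measure roughness at the scale of one step by the $K$-functional
$$[f]^2\triangleq\min_{f=f_1+f_2}\big\{h\|\nabla f_1\|^2+\|f_2\|^2\big\}=\Big\langle f,\frac{-hL}{1-hL}f\Big\rangle\le\|f\|^2.$$
The subscripts $1,2$ always refer to the optimal decomposition, in which $f_1=(1-hL)^{-1}f$. It satisfies
$$\|f_1\|\le\|f\|,\qquad\|\nabla f_1\|\le h^{-1/2}[f],\qquad\|f_2\|\le[f].\tag{4}$$
Vector-valued functions are treated componentwise.

**Lemma 4.** *Let $0<s\le h$.*

1. *$\|S_sf\|\lesssim\|f\|$, $\;\|\nabla S_sf\|\lesssim s^{-1/2}[f]$, and $\|S_sf-f\|\lesssim[f]$.*
2. *For vector fields $F,F'$,*
$$|\langle F,\nabla S_sf\rangle|\lesssim(s^{-1/2}[F]+\|F\|)\|f\|,\qquad|\langle F,(1-S_s)F'\rangle|\lesssim([F]+\sqrt h\,\|F\|)\|F'\|.$$
3. *$[gf]\lesssim h^{1/4}(\|f\|+\|\nabla f\|)$. The same holds for $g\cdot f$ when $f$ is a vector field.*
4. *$Mu=S_hu-h\,g\cdot\nabla S_hu+Nu$, where $\|Nu\|\lesssim\min\{h[u],\,h^2\|\nabla^2u\|\}$.*

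*Proof.* The Fourier inequality $\|\operatorname{div}G\|_{L^2(dx)}\le\|\nabla G\|_{L^2(dx)}$, applied to $G=\sqrt q\,F$, gives
$$\|\operatorname{div}F\|\le\|\nabla F\|+\|F\|.\tag{5}$$

1. Since $|g|\le1$, integration by parts gives $\partial_s\|S_sf\|^2\le-\|\nabla S_sf\|^2+\|S_sf\|^2$. This proves the first bound, and also $\int_0^s\|\nabla S_tf\|^2dt\lesssim\|f\|^2$.

   Because $\nabla S_sf=S_{s-t}\nabla S_tf$, it follows that $\|\nabla S_sf\|\lesssim s^{-1/2}\|f\|$. Apply this to $f_2$ and use $\|\nabla S_sf_1\|\lesssim\|\nabla f_1\|$ to get the second bound.

   For the third, (5) gives $\|\Delta S_tf_1\|\lesssim t^{-1/2}\|\nabla f_1\|$. Integrate in $t$ and bound the contribution of $f_2$ directly.

2. The contributions of $F_2$ are bounded by item 1. For $F_1$, use (4), (5) and the identities
$$\langle F_1,\nabla S_sf\rangle=\langle g\cdot F_1-\operatorname{div}F_1,\,S_sf\rangle,$$
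$$\langle F_1,(1-S_s)F'\rangle=\int_0^s\langle\nabla F_1-F_1\otimes g,\,\nabla S_tF'\rangle\,dt.$$

3. Split $gf=g_hf+(g-g_h)f$. By (3), $h|\nabla g_h|^2\le\sqrt h\,m_h$. Now apply items 1 and 2 of Lemma 3 with $w=q|f|^2$, for which $\|w\|_W\lesssim(\|f\|+\|\nabla f\|)^2$.

4. Taylor's formula gives
$$Nu(x)=\int_0^h(h-t)\,g(x)^\top\nabla^2S_hu(x-tg(x))\,g(x)\,dt.\tag{6}$$
   The map $x\mapsto x-tg(x)$ has a $(1-t/d)^{-1}$-Lipschitz inverse and changes $V$ by at most $t$. Composition with it is therefore bounded on $L^2(\mathsf Q)$. Thus $\|Nu\|\lesssim h^2\|\nabla^2S_hu\|$. Conclude by item 1, using $S_h=S_{h/2}S_{h/2}$. □

**Lemma 5** (Stability). *For $v\in L^2(\mathsf Q)$, let $\rho(v)\triangleq[v]+h^{3/4}\|v\|$. Then*
$$\|M^*v\|^2\le\|v\|^2-\tfrac12[v]^2+Ch^{3/2}\|v\|^2,\qquad\|M^*v-v\|\lesssim\rho(v).$$
*In particular, a step of size at most $h$ increases $\mathsf R(\cdot\|\mathsf Q)$ by at most $Ch^{3/2}$.*

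*Proof.* Duhamel's formula reads
$$e^{hL}u=S_hu-\int_0^he^{tL}(g\cdot\nabla S_{h-t}u)\,dt.$$
Subtracting this from Lemma 4.4 gives
$$\langle v,(M-e^{hL})u\rangle=\int_0^h\Big(\langle e^{tL}v-v,\,g\cdot\nabla S_{h-t}u\rangle+\langle gv,\,(1-S_t)\nabla S_{h-t}u\rangle\Big)dt+\langle v,Nu\rangle.$$
The spectral theorem gives $\|e^{tL}v-v\|\lesssim[v]$. Lemma 4.3 and (4) give $[gv]\lesssim h^{1/4}\|v\|+h^{-1/4}[v]$. Finally, $\int_0^h\|\nabla S_{h-t}u\|\,dt\lesssim\sqrt h\,[u]$. Together with Lemma 4.2, these bounds yield
$$|\langle(M^*-e^{hL})v,u\rangle|\lesssim b\,[u],\qquad b\triangleq h^{1/4}[v]+h^{3/4}\|v\|.$$
In particular, $\|(M^*-e^{hL})v\|\lesssim b$, which proves the second claim.

The spectral theorem also gives $\|e^{hL}v\|^2\le\|v\|^2-[v]^2$ and $[e^{hL}v]\le[v]$. Hence
$$\|M^*v\|^2\le\|v\|^2-[v]^2+Cb\,[v]+Cb^2.$$
For small $h$, Young's inequality proves the first claim. □

## C MISSING PROOFS FOR CONVERGENCE WITHOUT ISOPERIMETRY

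### C.1 Full Version of Theorem 1 and Its Proof

**Theorem 4.** *Under Assumption 1, suppose that*
$$h=\beta D\eta\le c\qquad\text{and}\qquad D\ge C\big(d+R+Th^{3/2}+\log(T/h)\big).$$
*Then*
$$\frac1T\sum_{t=1}^T\mathsf{FI}(\mathsf P_t\|\mathsf Q)\lesssim\frac{1+R}{\eta T}+\beta D\sqrt h.$$

Theorem 1 is the choice $h=c((1+R)/T)^{2/3}$.

*Proof.* Rescale so that the envelope $\tilde V$ is normalized and the stepsize is $h$. For $s\le h$, let $x_{t,s}$ be the result of an LMC step of size $s$ from $x_t$.

Run LMC for $V$ and for $\tilde V$ with the same initial point and the same noise. The chains agree up to their first iterate in $B$. By Lemma 5, the second chain has Rényi divergence at most $R+\log2+CTh^{3/2}$ from $\tilde{\mathsf Q}$, including after a partial step. Hence (2) and Lemma 1 give, for each $t<T$ and $s\le h$,
$$\Pr(x_t\in B\text{ or }x_{t,s}\in B)\lesssim Te^{R/2+CTh^{3/2}-D/16}\le h/T^2.$$

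For the original chain, Lemma 2 bounds the Rényi divergence from $\mathsf Q$ by $R+T$. Lemma 1, applied with $\lambda D$ in place of $D$, gives $\mathsf Q(|\nabla V|^2>\lambda)\le e^{-\lambda D/8}$ for every $\lambda\ge1$. By (2), $\mathbb E|\nabla V(x_{t,s})|^4\lesssim T^2$.

By Cauchy-Schwarz, the exceptional event above contributes $O(\sqrt h)$ to the second moments of both gradients. In particular, $\mathbb E|\nabla V(x_t)|\lesssim1$. Writing $\mathsf{FI}_t=\mathsf{FI}(\mathsf P_t\|\mathsf Q)$, we deduce $\|p_t\|_W\lesssim1+\sqrt{\mathsf{FI}_t}$.

Outside the exceptional event, we may replace $V$ by $\tilde V$. So Lemma 3.3 gives
$$\sup_{s\le h}\mathbb E|\nabla V(x_{t,s})-\nabla V(x_t)|^2\lesssim\sqrt h\,\big(1+\sqrt{\mathsf{FI}_t}\big).$$
For $t=0$ we use instead the trivial bound $O(1)$. For $t\ge1$, $\mathsf{FI}_t$ is finite because $p_t$ is a Gaussian convolution.

Summing Lemma 6 below over the iterations yields
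$$h\sum_{t=1}^T\mathsf{FI}_t\lesssim R+h+h^{3/2}\sum_{t=1}^T(1+\mathsf{FI}_t).$$
Absorb the last Fisher informations into the left side and undo the scaling. □

### C.2 A Descent Inequality at the Iterates

The following lemma uses the entropy approach to time reversal of Föllmer (1985).

**Lemma 6.** *Let $V$ be upper smooth and $\mathsf{KL}(\mathsf P\|\mathsf Q)<\infty$. Let*
$$X_s=X_0-s\nabla V(X_0)+\sqrt2\,W_s,$$
*where $X_0\sim\mathsf P$ and $W$ is an independent Brownian motion. Write $\mathsf P'$ for the law of $X_h$, and set $\bar e=\sup_{s\le h}\mathbb E|\nabla V(X_s)-\nabla V(X_0)|^2$. Then*
$$\mathsf{KL}(\mathsf P'\|\mathsf Q)+\tfrac h3\,\mathsf{FI}(\mathsf P'\|\mathsf Q)\le\mathsf{KL}(\mathsf P\|\mathsf Q)+\tfrac32h\bar e.$$

*Proof.* Compare the law of the path $(X_s)_{s\le h}$ with that of the stationary Langevin diffusion. The latter is well posed in law because $\nabla V$ has linear growth. By Girsanov's theorem, the KL divergence between the path laws is at most $\mathsf{KL}(\mathsf P\|\mathsf Q)+h\bar e/4$.

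The stationary diffusion is reversible. Under its law, the vector
$$Y=X_0-X_h+\int_0^h\nabla V(X_s)\,ds$$
is therefore $\mathcal N(0,2hI)$ and independent of $X_h$. Any law with mean $\mu$ has KL divergence at least $|\mu|^2/(4h)$ from this Gaussian. Conditioning on $X_h$ in the chain rule gives
$$\mathsf{KL}(\mathsf P'\|\mathsf Q)+\frac{\mathbb E\,|\mathbb E[Y\mid X_h]|^2}{4h}\le\mathsf{KL}(\mathsf P\|\mathsf Q)+\frac{h\bar e}4.$$

Put $\delta_s=\nabla V(X_s)-\nabla V(X_0)$. Differentiating the Gaussian transition density gives
$$\nabla\log\frac{p'}q(X_h)=\mathbb E\Big[\frac Y{2h}+\delta_h-\frac1{2h}\int_0^h\delta_s\,ds\;\Big|\;X_h\Big].$$
Thus
$$\tfrac13\mathsf{FI}(\mathsf P'\|\mathsf Q)\le\frac{\mathbb E\,|\mathbb E[Y\mid X_h]|^2}{4h^2}+\tfrac54\bar e.$$
Combining the two inequalities proves the lemma. □

## D MISSING PROOFS FOR CONVERGENCE UNDER A POINCARÉ INEQUALITY

### D.1 Full Version of Theorem 2 and Its Proof

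**Theorem 5.** *Under Assumptions 1 and 2, let $D\ge300d$ and $h=\beta D\eta$. If $h^{3/2}+\kappa Dh^2\le c$, then for every $T\ge1$,*
$$\mathsf H^2(\mathsf P_T,\mathsf Q)\lesssim h^{3/2}+\kappa Dh^2+\frac{\kappa e^R}{\beta\eta}\Big(e^{-c\beta\eta T/\kappa}+Te^{-D/16}\Big).$$

For Theorem 2, take $T_0=C\frac\kappa{\beta\eta}\big(R+\log\frac{\kappa D}\varepsilon\big)$. The coefficient of $e^{R-D/16}$ is then polynomial in $\kappa$, $D$ and $1/\varepsilon$, so the stated choice of $D$ suffices.

*Proof.* Apply Lemma 8 below to the rescaled envelope. By Lemma 1, its Poincaré constant is at most $12\kappa D$. The corresponding chain therefore satisfies
$$\chi^2(\tilde{\mathsf P}_t\|\tilde{\mathsf Q})\lesssim h^{3/2}+\kappa Dh^2+\frac{\kappa e^R}{\beta\eta}\,e^{-c\beta\eta t/\kappa}\qquad\text{for all }t\ge0.$$
Couple the two chains as in Appendix C.1. By (2), they separate by time $T$ with probability at most
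$$\sum_{t<T}\tilde{\mathsf P}_t(B)\lesssim\frac{\kappa e^R}{\beta\eta}\,Te^{-D/16}.$$
The triangle inequality through $\tilde{\mathsf P}_T$ and $\tilde{\mathsf Q}$ finishes the proof. □

### D.2 Theoretical Analysis for Normalized Potentials

We keep the setting of Appendix B.3. The argument tests LMC against solutions of the Poisson equation, a familiar method for smooth coefficients (Mattingly et al., 2010). Here only two derivatives of these solutions are available, and only in $L^2(\mathsf Q)$.

**First ingredient.** Bochner's identity usually controls second derivatives through a lower Hessian bound. We use (3) and Lemma 3.1 instead. For $u$ in the domain of $L$,
$$\|\nabla^2u\|^2=\|Lu\|^2-\int\nabla u^\top\nabla^2V\,\nabla u\,d\mathsf Q\le\|Lu\|^2+4\|\nabla u\|^2+4\|\nabla u\|\|\nabla^2u\|.$$
Consequently,
$$\|\nabla^2u\|\lesssim\|Lu\|+\|\nabla u\|.\tag{7}$$

**Second ingredient.** We next bound the one-step error. The factor $h^{1/4}$ below limits the effect of slow modes, for which $\|\nabla u\|$ is much larger than $\|Lu\|$.

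**Lemma 7** (Consistency). *For $u$ in the domain of $L$, let $\ell(u)\triangleq\|Lu\|+h^{1/4}\|\nabla u\|$. Then every $v\in L^2(\mathsf Q)$ satisfies*
$$|\langle v,\,Mu-u-hLu\rangle|\lesssim h\,\rho(v)\,\ell(u).$$

*Proof.* Let $\phi=\Delta u=Lu+g\cdot\nabla u$. Lemma 4.3 and (7) give $[\phi]\lesssim\ell(u)$. By Lemma 4.4,
$$h^{-1}(Mu-u-hLu)=(A-1)\phi-g\cdot F+h^{-1}Nu,\qquad F\triangleq(S_h-1)\nabla u=h\nabla A\phi.$$
Lemma 4 and (7) imply
$$\|(A-1)\phi\|\lesssim\ell(u),\qquad\|F\|\lesssim\sqrt h\,\ell(u),\qquad\|h^{-1}Nu\|\lesssim h^{3/4}\ell(u).$$
These bounds handle the remainder $Nu$ and the contribution of $v_2$.

For $v_1$, integration by parts gives
$$\langle v_1,g\cdot F\rangle=\langle\nabla v_1,F\rangle+\langle v_1,(S_h-1)\phi\rangle.$$
The first term is $O([v]\,\ell(u))$. It remains to bound
$$\langle v_1,(A-S_h)\phi\rangle=\int_0^h\frac sh\Big(\langle\nabla v_1,\nabla S_s\phi\rangle-\langle gv_1,\nabla S_s\phi\rangle\Big)ds.\tag{8}$$
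By Lemma 4.1, the first term in the integrand again contributes $O([v]\,\ell(u))$.

For the second term, put $n=\|v_1\|+\|\nabla v_1\|$. By (4), $h^{3/4}n\le\rho(v)$. We treat the two summands of $\phi$ separately.

*The summand $Lu$.* Items 2 and 3 of Lemma 4 give
$$|\langle gv_1,\nabla S_sLu\rangle|\lesssim(s^{-1/2}h^{1/4}+1)\,n\,\|Lu\|.$$
Its contribution to (8) is $O(h^{3/4}n\,\ell(u))$.

*The summand $f=g\cdot\nabla u$.* Let $\zeta=S_s|\nabla u|$. Then $|S_sf|\le\zeta$, and (7) gives $\|\zeta\|+\|\nabla\zeta\|\lesssim h^{-1/4}\ell(u)$. Integration by parts and Lemma 3.1 yield
$$\begin{aligned}|\langle gv_1,\nabla S_sf\rangle|&=\big|\big\langle g\cdot\nabla v_1+v_1(\Delta V-|g|^2),\,S_sf\big\rangle\big|\\&\lesssim\|\nabla v_1\|\|\zeta\|+\|q\,v_1\zeta\|_W\lesssim h^{-1/4}n\,\ell(u).\end{aligned}$$
Its contribution to (8) is also $O(h^{3/4}n\,\ell(u))$. □

**Third ingredient.** A Lyapunov function built from a negative Sobolev norm combines consistency with stability.

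**Lemma 8.** *Let $V$ be normalized, and let $\mathsf Q$ have Poincaré constant at most $K$, where $K\ge1$. If $h^{3/2}+Kh^2\le c$, then for every $t\ge0$,*
$$\chi^2(\mathsf P_t\|\mathsf Q)\lesssim h^{3/2}+Kh^2+\frac Kh\,e^{\mathsf R(\mathsf P_0\|\mathsf Q)-cht/K}.$$

*Proof.* For $v\in L^2(\mathsf Q)$, write
$$\bar v=v-\mathbb E_{\mathsf Q}v,\qquad\|\bar v\|_{-1}^2=\langle\bar v,(-L)^{-1}\bar v\rangle,\qquad a=1+h^{1/4}\sqrt K.$$
The Poincaré inequality gives $\ell((-L)^{-1}f)\le a\|f\|$ for every mean-zero $f$.

The increment $\xi=M^*v-v$ has mean zero, and $\|\xi\|\lesssim\rho(v)$ by Lemma 5. Apply Lemma 7 with $u=(-L)^{-1}\bar v$, and then with $u=(-L)^{-1}\xi$:
$$\langle\xi,(-L)^{-1}\bar v\rangle\le-h\|\bar v\|^2+Cha\,\rho(v)\|\bar v\|,$$
$$\|\xi\|_{-1}^2\lesssim h\|\bar v\|\rho(v)+ha\,\rho(v)^2.$$
Expanding the square and using Young's inequality, we find an absolute constant $C_1\ge1$ such that
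$$\|\bar v+\xi\|_{-1}^2\le\|\bar v\|_{-1}^2-h\|\bar v\|^2+C_1ha^2\rho(v)^2.$$

Define
$$\Phi(v)\triangleq\|\bar v\|_{-1}^2+4C_1ha^2\|\bar v\|^2,$$
so that $h\|\bar v\|^2\le\Phi(v)\lesssim K\|\bar v\|^2$. The dissipation in Lemma 5 cancels the $[v]^2$ part of $\rho(v)^2$. Hence
$$\Phi(M^*v)\le\Phi(v)-h\|\bar v\|^2+Ch\,(h^{3/2}+Kh^2)\|v\|^2.\tag{9}$$

On mean-zero functions, (9) contracts $\Phi$ by the factor $1-ch/K$. So $M^*$ has a unique fixed point $v_\star$ of mean one. At this point, (9) and $\|v_\star\|^2=1+\|\bar v_\star\|^2$ give
$$\|v_\star-1\|^2\lesssim h^{3/2}+Kh^2.$$
The contraction also gives
$$\|p_t/q-v_\star\|^2\lesssim\frac Kh\,e^{-cht/K}\,\|p_0/q-v_\star\|^2.$$
The triangle inequality completes the proof. □

## E MISSING PROOFS FOR THE LOWER BOUNDS

### E.1 Proof of Theorem 3

Rescale so that $\beta=1$. We use product targets and product initializations. Then LMC evolves each factor separately, and the error of any factor is a lower bound for the total error.

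**A slow factor.** Let the last coordinate have target $\mathcal N(0,\kappa)$ and initial law $\mathcal N(\sqrt\kappa,\kappa)$. For part 1, take $\kappa=\max\{1,2\eta T\}$. Start all other factors at their targets, so that $R=1$.

Suppose $\eta\le1$ and $t\le\kappa/(2\eta)$. Then this coordinate has mean at least $\sqrt\kappa/2$ and variance at most $2\kappa$. Thus
$$\mathsf H(\mathsf P_t,\mathsf Q)\gtrsim1,\qquad\mathsf{FI}(\mathsf P_t\|\mathsf Q)\gtrsim1/\kappa.\tag{10}$$

**Large stepsizes.** Let $d_0$ and $h_0$ be the constants of Lemmas 9 and 10 below. If $\eta>h_0/d_0$, make the other factors standard Gaussian. Their variances are at least $1+\eta^2$ at every $t\ge1$. Both errors are then bounded below by a constant, which proves both parts in this case.

**Small stepsizes.** Otherwise, let $k=\min\{d-1,\lfloor h_0/\eta\rfloor\}$ and $h=k\eta$. Then $h\gtrsim\min\{1,d\eta\}$.

On $k$ coordinates, use $x\mapsto V(\sqrt k\,x)$, with $V$ the potential of Lemma 9 in dimension $k$. This factor is $1$-upper smooth and has Poincaré constant $O(1)$. Fill the remaining coordinates with standard Gaussians.

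For part 1, (10) suffices when $\eta T\le C$. Otherwise, (10) and Lemma 10 bound the average Fisher information below by a constant multiple of
$$\frac1{\eta T}+\min\{1,\,d^{3/2}\eta^{1/2}\}\gtrsim\min\{1,\,d\,T^{-1/3}\}.$$

For part 2, let $\mathsf Q'$ be the law after one step from $\mathsf Q$. Data processing and the triangle inequality give
$$\mathsf H(\mathsf Q',\mathsf Q)\le\mathsf H(\mathsf P_T,\mathsf Q)+\mathsf H(\mathsf P_{T+1},\mathsf Q)\le2\varepsilon.$$
Lemma 10 then forces $d\eta\lesssim\varepsilon^{4/3}$. By (10), $T>\kappa/(2\eta)\gtrsim\kappa d/\varepsilon^{4/3}$. □

### E.2 A Potential with Many Ridges

**Lemma 9.** *There are absolute constants $d_0\in\mathbb N$ and $h_0\in(0,1)$ with the following property. For $d\ge d_0$ and $h\le h_0$, there is a smooth normalized potential whose target has Poincaré constant $O(d)$ and satisfies*
$$\mathbb E_{x\sim\mathsf Q}|g(x+\sqrt{2h}\,z)-g(x)|^2\gtrsim\sqrt h.$$

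*Proof.* We use two facts about lattices.

- By the Conway-Thompson theorem, $\mathbb R^d$ contains a self-dual lattice whose nonzero vectors have length at least $c\sqrt d$ (Milnor & Husemoller, 1973).
- The covering radius of a lattice, multiplied by the length of a shortest nonzero dual vector, is at most $d/2$ (Banaszczyk, 1993).

Let $\Lambda$ be the first lattice scaled by $\sqrt d$. Its minimum distance and covering radius are both of order $d$. Its nonzero dual vectors have length at least $c$. Hence the uniform measure $\nu$ on $\mathbb R^d/\Lambda$ has Poincaré constant $O(1)$.

Let $\lambda(x)$ be a nearest lattice point to $x$, and let $y(x)=x-\lambda(x)$. For a small absolute constant $\alpha$, define
$$f_0=\frac{\alpha|y|^2}{2d},\qquad U(x)=\alpha\sum_{i=1}^d\sqrt{1+x_i^2/d}.$$
Both functions are $O(\alpha)$-Lipschitz and $(\alpha/d)$-upper smooth. The product measure proportional to $e^{-U}$ has Poincaré constant $O(d)$.

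*Step 1: crossings are frequent.* Let $x\sim\nu$ and $r\in[1,2]$. We have $\mathbb Ey=0$. Also $\mathbb E|y|^2\gtrsim d^2$, because the Voronoi cell contains a ball of radius $cd$. The spectral gap of the torus gives
$$\mathbb E|y(x+rz)-y(x)|^2\gtrsim d^2.$$
If $\lambda(x+rz)=\lambda(x)$, this difference equals $rz$, whose second moment is only $O(d)$. Since $|y|\lesssim d$, the nearest lattice point changes with probability at least some $c_1>0$, once $d\ge d_0$.

Next, $\operatorname{Var}_\nu f_0\lesssim1$. Since $x+sz$ is uniform on the torus and independent of $z$,
$$\mathbb E\sup_{0\le s\le2}|f_0(x+sz)-f_0(x)|\le\int_0^2\mathbb E|\nabla f_0(x+sz)\cdot z|\,ds\lesssim1.$$
Set $b=\mathbb E_\nu f_0+C_2$ with $C_2$ large. With probability at least $c_1/2$, the nearest lattice point changes along the segment from $x$ to $x+rz$, and $f_0<b$ throughout that segment.

We now subdivide, following the noise sensitivity argument of Kindler & O'Donnell (2012). Take $n=\lceil(2h)^{-1/2}\rceil$ and $r=n\sqrt{2h}$. Cut the segment into $n$ equal pieces, which have the same law on the torus. Then the event
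$$\mathcal G=\big\{\lambda(x+\sqrt{2h}\,z)\ne\lambda(x),\text{ and }f_0<b\text{ at both points}\big\}$$
has probability $\gtrsim\sqrt h$.

*Step 2: the potential.* Let $f=(b-f_0)_+$ and $V=U-f(\cdot-\theta)$, where the shift $\theta$ will be chosen below. For small $\alpha$, $V$ is normalized.

The set $E=\{f\le2C_2\}$ satisfies $\nu(E)\ge1/2$. So the torus Poincaré inequality gives
$$\int w^2\lesssim\int_Ew^2+\int|\nabla w|^2.\tag{11}$$
This also holds for Lebesgue measure on $\mathbb R^d$: apply the torus version to $(\sum_{\lambda\in\Lambda}w(\cdot+\lambda)^2)^{1/2}$.

Use (11) on the torus with $w=e^{f/2}$, and its translate on $\mathbb R^d$ with $w=ue^{-V/2}$. The derivatives of the exponentials can be absorbed because $\alpha$ is small. We obtain
$$\mathbb E_\nu e^f\lesssim1,\qquad\int u^2e^{-V}\lesssim\int u^2e^{-U}+\int|\nabla u|^2e^{-V}.$$
Center $u$ with respect to $e^{-U}$ and use $e^{-U}\le e^{-V}$. This shows that $\mathsf Q$ has Poincaré constant $O(d)$ for every $\theta$.

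*Step 3: the shift.* Average over $\theta\sim\nu$. The average of $\int e^{-V}$ is $\lesssim\int e^{-U}$. The average unnormalized mass of the shifted event $\mathcal G$ is $\gtrsim\sqrt h\int e^{-U}$. Hence, for some $\theta$, this event has probability $\gtrsim\sqrt h$ when $x\sim\mathsf Q$.

On that event, $\lambda$ changes by at least $cd$, so
$$|g(x+\sqrt{2h}\,z)-g(x)|\ge c\alpha-C\sqrt h\,|z|/d.$$
This proves the required inequality. All three properties survive a sufficiently small mollification. □

### E.3 The Error Caused by the Ridges

**Lemma 10.** *After decreasing $h_0$ if necessary, LMC with stepsize $h$ on the potential of Lemma 9 has the following properties.*

1. *The law $\mathsf Q'$ after one step from $\mathsf Q$ satisfies $\mathsf H^2(\mathsf Q',\mathsf Q)\gtrsim h^{3/2}$.*
2. *For every initialization and every $T\ge C/\sqrt h$,*
$$\frac1T\sum_{t=1}^T\mathsf{FI}(\mathsf P_t\|\mathsf Q)\gtrsim\min\{1/d,\sqrt h\}.$$

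*Proof.* Consider the bounded test function
$$\varphi=(1-S_h)V=-h\operatorname{div}Ag,$$
whose gradient is $e=g-g_h$. For a density $p$ with $I=\mathsf{FI}(\mathsf P\|\mathsf Q)<\infty$, define
$$\Gamma(p)=\int p\,(M\varphi-\varphi).$$
Note that $\|p\|_W\le2+\sqrt I$ and $\int|\nabla\sqrt p|^2\lesssim1+I$.

*Step 1: expansion.* The matrices $\nabla g_h$ and $\nabla g_{2h}$ are $O(1/h)$-Lipschitz. So (3) and (6) give $|N\varphi|\lesssim h^2(m_h+m_{2h})$. Lemma 3.2 gives $\int p|Ae|^2\lesssim\sqrt h\,\|p\|_W$. Integrating $(S_h-1)\varphi=h\operatorname{div}Ae$ by parts, we get
$$\Gamma(p)=h\int p\,g\cdot(A-S_h)e+O\Big(h^{5/4}\sqrt{I\,\|p\|_W}+h^2\|p\|_W\Big).\tag{12}$$
By Lemma 3.2 again, $|\Gamma(p)|\lesssim h^{3/2}+hI$.

*Step 2: positivity.* Let $I_0=c\min\{1/d,\sqrt h\}$ with $c$ small. We claim that $\Gamma(p)\gtrsim h^{3/2}$ whenever $I\le I_0$.

Put $G=\sqrt p\,g$ and $\omega_p(s)=\int G\cdot(1-S_s)G\,dx$. If $k_s$ is the heat kernel, symmetrization gives
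$$\omega_p(s)-\int p\,g\cdot(g-g_s)=\frac12\iint k_s(x-y)\big(\sqrt{p(x)}-\sqrt{p(y)}\big)^2g(x)\cdot g(y)\,dx\,dy=O(s).\tag{13}$$
Hence $\omega_p(s)\lesssim\sqrt s$ for $s\le1$.

Since $\omega_p(h)=\frac12\iint k_h(x-y)|G(x)-G(y)|^2$, Lemma 9 gives $\omega_q(h)\ge c\sqrt h-Ch$. The Poincaré inequality gives $\|p-q\|_W\lesssim\sqrt{dI}$. So (13) and Lemma 3.2, with $w=p-q$, imply $\omega_p(h)\gtrsim\sqrt h$.

The operator $(A-S_h)(1-S_h)$ is the average over $s\in[0,h]$ of
$$(1-S_{s+h})+(1-S_h)-(1-S_s)-(1-S_{2h}).$$
By (13) and Plancherel's theorem, the integral in (12) therefore equals $\Sigma+O(h)$, where
$$\Sigma=\int\psi(h|\xi|^2)\,|\hat G(\xi)|^2\,d\xi,\qquad\psi(r)=\Big(\frac{1-e^{-r}}r-e^{-r}\Big)(1-e^{-r})>0.$$

For $n\ge1$, consider separately the ranges $r\le1/n$, $\;1/n\le r\le n$ and $r\ge n$. This gives a constant $C_n$ such that
$$1-e^{-r}\le C_n\psi(r)+\tfrac2n(1-e^{-nr})+2(1-e^{-r/n}).$$
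Thus $\omega_p(h)\le C_n\Sigma+C\sqrt{h/n}$ whenever $nh\le1$. Taking $n$ to be a large absolute constant yields $\Sigma\gtrsim\sqrt h$. By (12), the claim follows.

*Step 3: Hellinger distance.* Integration by parts gives
$$\int p\varphi^2=h\int p\,e\cdot Ag+h\int\varphi\,\nabla p\cdot Ag.$$
By Lemma 3.2 and Young's inequality, $\int p\varphi^2\lesssim h^{3/2}(1+I)$.

This applies to $q$. It also applies to $q'$, since Lemmas 6 and 3.3 give $\mathsf{FI}(\mathsf Q'\|\mathsf Q)\lesssim1$. Cauchy-Schwarz now yields
$$h^3\lesssim\Gamma(q)^2\le2\,\mathsf H^2(\mathsf Q',\mathsf Q)\int(q+q')\varphi^2\lesssim h^{3/2}\,\mathsf H^2(\mathsf Q',\mathsf Q).$$

*Step 4: Fisher information.* Steps 1 and 2 imply that every $p$ satisfies
$$\Gamma(p)\ge h^{3/2}\big(c-C\,I/I_0\big).$$
Also, $|\int p\varphi|=h\,|\int\nabla p\cdot Ag|\le h(1+\sqrt I)$.

Suppose that $\sum_{t=1}^T\mathsf{FI}(\mathsf P_t\|\mathsf Q)\le c'TI_0$ for a sufficiently small $c'$. Telescoping gives
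$$Th^{3/2}\lesssim\sum_{t=1}^{T-1}\Gamma(p_t)=\int(p_T-p_1)\varphi\lesssim h\Big(1+\sqrt{T\sqrt h}\Big).$$
This forces $T\sqrt h\lesssim1$, which contradicts $T\ge C/\sqrt h$ for large $C$. □
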